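\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}

\begin{document}

\title{\bf A Short Proof of the Equilibrium Theorem\\ for Present-Biased Lobbyists}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lazrak, Wang and Yong constructed an equilibrium for a scalar linear quadratic zero-sum game between two present-biased lobbyists, in which effort costs the maximizer at least as much as the minimizer. Their main theorem says that a non-local Riccati equation has a unique solution on every finite horizon. We prove it by observing that the evaluation of a feedback preserves an explicit interval of functions, so that one contraction solves the equation on the whole horizon. The same contraction gives the convergence of the precommitment approximations, and completing a square gives the equilibrium property. The discount function $\alpha$ need only be continuous with $0\le\alpha\le\alpha(0)=1$.
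\end{abstract}

\noindent{\bf Keywords.} Present bias, zero-sum stochastic differential game, equilibrium Riccati equation, contraction mapping

\medskip
\noindent{\bf AMS 2020 Mathematics Subject Classification.} 91A15, 49N10

\section{Introduction}

A decision maker whose discount rate is not constant will in general want to revise her plans. Under the consistent planning of \citet{Strotz}, she foresees this and responds optimally to her later selves. In continuous time, \citet{EL} expressed this requirement through deviations of vanishing duration. For linear quadratic models it leads to an equilibrium Riccati equation (ERE, for short) whose unknown $P(t,s)$ describes how self $t$ values the play from date $s$ onward. The equation is quadratic and involves the diagonal value $P(s,s)$. The difficulty is to solve it on a long horizon: equilibrium play is not optimal for any one self, so the usual bound by the cost of doing nothing is not automatic.

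This paper concerns the zero-sum lobbying game of \citet{LWY}. Their main result is the well-posedness of the ERE, accompanied by a verification theorem and a convergence theorem (Theorems 2, 3 and 4 of the arXiv version). We give short proofs of all three.

The idea is clearest without noise. A trial feedback $\theta$ is then valued by the linear equation
\[
-P_s(t,s)=2\kappa\theta(s)\Big[\tfrac12\alpha(s-t)\theta(s)-P(t,s)\Big],\qquad P(t,T)=\alpha(T-t),
\]
where $\kappa\ge0$ is a constant and the discount function $\alpha$ takes values in $[0,1]$. The ERE asks that $\theta(s)=P(s,s)$. Suppose that $0\le\theta\le2$. As $s$ runs backward, $P(t,s)$ starts in $[0,1]$ and is always pulled toward a point of $[0,1]$, so it stays there. The bound therefore holds for all these trial feedbacks, whether or not they solve the ERE, and Banach's fixed point theorem applies on $[0,T]$ at once. The spare factor $2$ is enough to handle the precommitment approximations as well.

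\medskip
{\it Discussion of the literature.} \citet{LWY} pass to an integro-differential equation for the diagonal. They bound its solutions from above using the sign of $\alpha'$, and from below using an auxiliary equation. They then solve a truncated equation, remove the truncation, and rebuild $P$. Their verification solves an auxiliary game on $[t,t+\varepsilon]$ and compares its Riccati equation and state processes with the original ones. Their convergence proof requires a second a priori bound, obtained by induction over the partition. None of these steps is needed below. The model, the ERE, the partition scheme and the majorant $e^{\sigma^2(T-s)}$ all come from their paper.

Apart from an explicitly solvable case, the ERE of the game is also the ERE of a one-player problem, so other proofs of its solvability are available. \citet{Yong17} obtains the solution as a limit of multi-person games. The work closest to ours is \citet{MW}, whose Picard map we use; the underlying integral form goes back to \citet{Yong12}. Ma and Wang differentiate the diagonal to get an a priori estimate under a monotonicity condition, iterate on a short interval, extend the local solution, and mollify non-smooth data. Contractions on successive short intervals also appear in \citet{CCPW} and \citet{LM}. What we add is an interval that is invariant under the Picard map on the whole horizon. This uses the scalar structure, and we do not reprove the matrix-valued results in these papers.

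More recently, \citet{LMW} solved equilibrium HJB equations by a global iteration. They assume bounded data, a compact control set and uniform ellipticity, all of which fail here. For a mixture of two exponentials, as in \citet{EL} and \citet{EP}, one can also split the value into two components. This gives a planar quadratic system for which blow-up must still be excluded, and we do not use it. The remaining tools are classical: variation of constants, Gronwall's inequality, the weighted norm of \citet{Bielecki}, and completion of squares through It\^o's formula, as in \citet{SY}.

\section{The model}

Fix $T>0$, $\sigma\in\mathbb R$ and $0<R\le1$, and put
\[
\Delta=\{(t,s):0\le t\le s\le T\},\qquad \kappa=\frac{1-R}{R}\ge0,\qquad \Xi(s)=e^{\sigma^2(T-s)}.
\]
Let $W$ be a scalar Brownian motion with augmented filtration $\mathbb F=\{\mathcal F_t\}$, and write $\E_t=\E[\,\cdot\,|\mathcal F_t]$.

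\medskip
\noindent{\bf State and payoffs.} An initial pair $(t,\xi)$ consists of $t\in[0,T)$ and a square integrable $\mathcal F_t$-measurable $\xi$. Controls belong to the space $L^2_{\mathbb F}(t,T)$ of progressively measurable square integrable processes. The state follows
\begin{equation}\label{state}
dX(s)=[u_1(s)+u_2(s)]\,ds+\sigma X(s)\,dW(s),\qquad X(t)=\xi.
\end{equation}
Player $i$ maximizes $J_i$, where $J_1=-J_2=J$ and
\begin{equation}\label{payoff}
J(t,\xi;u_1,u_2)=\E_t\Big\{\alpha(T-t)X(T)^2+\int_t^T\alpha(s-t)\big[Ru_2(s)^2-u_1(s)^2\big]ds\Big\}.
\end{equation}
In the lobbying interpretation, $X(T)$ is the output of a wind farm that Player 1 favors and Player 2 opposes.

A closed-loop strategy for Player $i$ is a bounded deterministic Borel function $\Theta_i$, played as $u_i=\Theta_iX$. Whether each player uses a control or such a strategy, the linear equation \eqref{state} has a unique solution, and $\E\sup_sX(s)^2<\infty$.

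\medskip
\noindent{\bf Discounting.} Throughout the paper we assume that
\begin{equation}\label{A}
\alpha\in C([0,T]),\qquad 0\le\alpha\le1,\qquad\alpha(0)=1.
\end{equation}
Let $\omega(h)=\max\{|\alpha(r)-\alpha(r')|:|r-r'|\le h\}$ be the modulus of continuity of $\alpha$. Then $\omega(h)\to0$ as $h\to0$, and $\alpha\ge\frac12$ on $[0,h]$ whenever $\omega(h)\le\frac12$. The discount function of \citet{LWY} is
\begin{equation}\label{mix}
\alpha(r)=\lambda e^{-\rho r}+(1-\lambda)e^{-\gamma r},\qquad \gamma>\rho>0,\quad 0<\lambda<1.
\end{equation}
It satisfies \eqref{A}, with $\omega(h)\le\gamma h$.

\section{The Zero-Sum Game with Non-constant Discounting}

We first recall the equilibrium concept and the equations to be solved. We then state the three theorems, whose proofs are in the Appendix.

\subsection{Definition of equilibrium}

Fix closed-loop strategies $(\bar\Theta_1,\bar\Theta_2)$, an initial pair $(t,\xi)$ and $u\in L^2_{\mathbb F}(t,T)$. Let Player $i$ use $u$ on $[t,t+\varepsilon)$ and $\bar\Theta_i$ afterward, while her opponent keeps the prescribed strategy throughout. Denote by $G_i(\varepsilon)$ the resulting value of $J_i$ minus its value when nobody deviates.

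\begin{definition}[\bf Local saddle property]
The pair $(\bar\Theta_1,\bar\Theta_2)$ is an {\it equilibrium closed-loop saddle strategy} if, for all $(t,\xi)$ and $u$,
\[
\limsup_{\varepsilon\downarrow0}\frac{G_i(\varepsilon)}{\varepsilon}\le0\quad\text{a.s.},\qquad i=1,2.
\]
\end{definition}

Taking for $\xi$ the equilibrium state at time $t$ gives the two inequalities required by \citet{LWY}.

\subsection{The Riccati equation and its precommitment version}

The candidate strategies are
\begin{equation}\label{strategy}
\bar\Theta_1(s)=P(s,s),\qquad\bar\Theta_2(s)=-P(s,s)/R.
\end{equation}
They satisfy $\bar\Theta_1+\bar\Theta_2=-\kappa P(s,s)$ and $R\bar\Theta_2^2-\bar\Theta_1^2=\kappa P(s,s)^2$. The ERE of \citet{LWY} can therefore be written as
\begin{equation}\label{ERE}
\left\{\begin{aligned}
&P_s(t,s)+\big[\sigma^2-2\kappa P(s,s)\big]P(t,s)+\kappa\alpha(s-t)P(s,s)^2=0,\qquad(t,s)\in\Delta,\\
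&P(t,T)=\alpha(T-t).
\end{aligned}\right.
\end{equation}

Next, let $\Pi$ be a partition $0=t_0<\dots<t_N=T$ with mesh $\|\Pi\|$. Put $\pi(t)=t_{k-1}$ for $t\in[t_{k-1},t_k)$, and $\pi(T)=t_{N-1}$. In the precommitment scheme, the selves $t_{k-1}$ dictate the play until $t_k$. Its equations are
\begin{equation}\label{EREPi}
\left\{\begin{aligned}
&P^\Pi_s(t,s)+\big[\sigma^2-2\kappa\theta^\Pi(s)\big]P^\Pi(t,s)+\kappa\alpha(s-\pi(t))\theta^\Pi(s)^2=0,\qquad(t,s)\in\Delta,\\
&P^\Pi(t,T)=\alpha(T-\pi(t)),\qquad \theta^\Pi(s)=\frac{P^\Pi(s,s)}{\alpha(s-\pi(s))},
\end{aligned}\right.
\end{equation}
and its strategies are $\bar\Theta^\Pi_1=\theta^\Pi$ and $\bar\Theta^\Pi_2=-\theta^\Pi/R$. In a solution, $\theta^\Pi$ is bounded and Borel, each $P^\Pi(t,\cdot)$ is absolutely continuous, and the differential equation holds for almost every $s$. This class contains the piecewise smooth solution that \citet{LWY} build by backward recursion.

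\subsection{Well-posedness and verification}

\begin{theorem}[\bf Well-posedness of the ERE]\label{T1}
Assume $0<R\le1$ and \eqref{A}. Then \eqref{ERE} has exactly one solution $P\in C(\Delta)$, and
\[
0\le P(t,s)\le\Xi(s),\qquad(t,s)\in\Delta.
\]
For $R=1$ the solution is $P(t,s)=e^{\sigma^2(T-s)}\alpha(T-t)$.
\end{theorem}

\begin{theorem}[\bf Equilibrium property]\label{T2}
Assume $0<R\le1$ and \eqref{A}. Then \eqref{strategy} is an equilibrium closed-loop saddle strategy. More precisely, for all $(t,\xi)$, $u$ and $i$ there is an a.s.\ finite random variable $C$, not depending on $\varepsilon$, such that
\[
G_i(\varepsilon)\le C\,\varepsilon\,\omega(\varepsilon)^2\qquad\text{whenever }0<\varepsilon\le T-t\text{ and }\omega(\varepsilon)\le\tfrac12.
\]
\end{theorem}

For the mixture \eqref{mix} this bound has order $\varepsilon^3$, where the original proof gives order $\varepsilon^2$.

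\subsection{Convergence and approximation}

\begin{theorem}[\bf Convergence of the precommitment scheme]\label{T3}
Assume $0<R\le1$ and \eqref{A}. If $\omega(\|\Pi\|)\le\frac12$, then \eqref{EREPi} has exactly one solution, and
\[
\sup_\Delta|P^\Pi-P|+\sum_{i=1}^2\sup_{[0,T]}|\bar\Theta_i^\Pi-\bar\Theta_i|\le C\,\omega(\|\Pi\|),
\]
where $C$ depends only on $\sigma$, $R$ and $T$. In particular, $P^\Pi\to P$ and $\bar\Theta^\Pi_i\to\bar\Theta_i$ uniformly as $\|\Pi\|\to0$.
\end{theorem}

\begin{remark}[\bf Single player]
Our proofs of existence, uniqueness and convergence work for any constant $\kappa\ge0$. With $\kappa=1/R$, equations \eqref{ERE} and \eqref{EREPi} are those of Player 2 acting alone. The single player convergence theorem of \citet[Theorem 1]{LWY}, which is due to \citet{Yong17}, is thus covered too.
\end{remark}

\subsection{Conclusion}

The equilibrium of the lobbying game can be found by repeatedly evaluating a trial feedback and replacing it with the diagonal of its value. Started from zero, this procedure converges on the whole horizon, because its iterates never leave a known interval. Smoothness and monotonicity of the discount function play no role. The sign of $\kappa$ does, and the argument says nothing about $R>1$.

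\section{Appendix}

\subsection{Proof of Theorem \ref{T1}}

For a bounded Borel function $\theta$ on $[0,T]$, let $P^\theta(t,\cdot)$ be the absolutely continuous solution on $[t,T]$ of the linear equation
\begin{equation}\label{lin}
P^\theta_s(t,s)+\big[\sigma^2-2\kappa\theta(s)\big]P^\theta(t,s)+\kappa\alpha(s-t)\theta(s)^2=0,\qquad P^\theta(t,T)=\alpha(T-t).
\end{equation}
With $w^\theta(s,r)=\exp\int_s^r[\sigma^2-2\kappa\theta(\tau)]\,d\tau$, variation of constants gives
\begin{equation}\label{VC}
P^\theta(t,s)=w^\theta(s,T)\alpha(T-t)+\kappa\int_s^Tw^\theta(s,r)\alpha(r-t)\theta(r)^2\,dr.
\end{equation}
In particular $P^\theta\in C(\Delta)$. The continuous solutions of \eqref{ERE} are thus exactly the functions $P^\theta$ for which $\theta$ is a bounded Borel fixed point of
\[
(\Phi\theta)(s)=P^\theta(s,s).
\]
Subtracting the equations \eqref{lin} for $\theta$ and $\eta$ and varying constants again, we get
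\begin{equation}\label{diff}
(P^\theta-P^\eta)(t,s)=\kappa\int_s^Tw^\theta(s,r)\big[\alpha(r-t)(\theta+\eta)(r)-2P^\eta(t,r)\big](\theta-\eta)(r)\,dr.
\end{equation}
Let $\K$ be the set of Borel functions with $0\le\theta\le2\Xi$ on $[0,T]$. It is complete for the norm
\[
\|\theta\|_L=\sup_{s\in[0,T]}e^{-L(T-s)}|\theta(s)|,\qquad L=16\kappa\,\Xi(0).
\]

\begin{lemma}[\bf Invariance and contraction]\label{key}
For $\theta,\eta\in\K$ and $(t,s)\in\Delta$,
\[
0\le P^\theta(t,s)\le\Xi(s),\qquad |P^\theta(t,s)-P^\eta(t,s)|\le\tfrac14e^{L(T-s)}\|\theta-\eta\|_L.
\]
\end{lemma}

\begin{proof}
Since $0\le\theta\le2\Xi$, for almost every $r$ we have
\[
\kappa w^\theta(s,r)\theta(r)^2\le2\kappa\theta(r)w^\theta(s,r)\Xi(r)=-\partial_r\big[w^\theta(s,r)\Xi(r)\big].
\]
Integration over $[s,T]$ yields
\begin{equation}\label{mass}
w^\theta(s,T)+\kappa\int_s^Tw^\theta(s,r)\theta(r)^2\,dr\le\Xi(s).
\end{equation}
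The first claim follows from \eqref{VC}, as $0\le\alpha\le1$.

The bracket in \eqref{diff} is now a difference of two numbers in $[0,4\Xi(r)]$. Also $w^\theta(s,r)\Xi(r)\le\Xi(s)\le\Xi(0)$, because $\theta\ge0$. Hence
\[
|P^\theta(t,s)-P^\eta(t,s)|\le\frac L4\int_s^Te^{L(T-r)}\,dr\;\|\theta-\eta\|_L\le\tfrac14e^{L(T-s)}\|\theta-\eta\|_L.\qedhere
\]
\end{proof}

By the lemma, $\Phi$ is a contraction of $\K$ into itself. It has a fixed point $\theta$, and $P=P^\theta$ solves \eqref{ERE} with $0\le P(t,s)\le\Xi(s)$.

If $\eta$ is any bounded Borel fixed point, in $\K$ or not, then $w^\theta$ and the bracket in \eqref{diff} are bounded. Taking $t=s$ gives $|\theta-\eta|(s)\le c\int_s^T|\theta-\eta|(r)\,dr$ for some constant $c$, so $\eta=\theta$ by Gronwall's inequality. Finally, if $R=1$ then $\kappa=0$, and \eqref{VC} is the stated formula. \qed

\subsection{Proof of Theorem \ref{T2}}

From now on $P$ is the solution of \eqref{ERE} and $\theta(s)=P(s,s)$. The disagreement between selves $t$ and $s$ is measured by
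\[
\delta(t,s)=P(t,s)-\alpha(s-t)\theta(s)=\big[P(t,s)-P(s,s)\big]+\big[1-\alpha(s-t)\big]\theta(s).
\]
In \eqref{VC} the variable $t$ enters only through $\alpha$. So \eqref{mass} gives the first of the following bounds, and the second follows from it and $0\le\theta\le\Xi(0)$:
\begin{equation}\label{delta}
|P(t,s)-P(t',s)|\le\Xi(0)\,\omega(|t-t'|),\qquad|\delta(t,s)|\le2\,\Xi(0)\,\omega(s-t),\qquad t,t'\in[0,s].
\end{equation}

Given controls $u_1,u_2$ with state $X$, put $v_i=u_i-\bar\Theta_iX$. Then
\[
u_1+u_2=-\kappa\theta X+v_1+v_2,\qquad Ru_2^2-u_1^2=\kappa\theta^2X^2-2\theta X(v_1+v_2)+Rv_2^2-v_1^2.
\]
Apply It\^o's formula to $s\mapsto P(t,s)X(s)^2$. The drift is $(P_s+\sigma^2P)X^2+2PX(u_1+u_2)$. The stochastic integral $\int2\sigma PX^2\,dW$ is a martingale by the Burkholder--Davis--Gundy inequality, since $\E\sup_sX(s)^2<\infty$. On substituting in \eqref{payoff}, the terms in $X^2$ cancel by \eqref{ERE}, and we are left with
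\begin{equation}\label{square}
J(t,\xi;u_1,u_2)=\theta(t)\xi^2+\E_t\int_t^T\Big[2\delta(t,s)X(v_1+v_2)+\alpha(s-t)\big(Rv_2^2-v_1^2\big)\Big]ds.
\end{equation}

If nobody deviates, then $v_1=v_2=0$ and $J=\theta(t)\xi^2$. If Player $i$ deviates, then $v_i$ vanishes outside $[t,t+\varepsilon)$ and $v_{3-i}=0$. On that interval $\alpha(s-t)\ge\frac12$. Since $R\le1$, identity \eqref{square} gives for either player
\[
G_i(\varepsilon)\le\E_t\int_t^{t+\varepsilon}\Big[2|\delta(t,s)Xv_i|-\frac R2v_i^2\Big]ds\le\frac2R\,\E_t\int_t^{t+\varepsilon}\delta(t,s)^2X(s)^2\,ds.
\]
On $[t,t+\varepsilon]$, the process $X$ equals the state $\widehat X$ obtained when Player $i$ uses $u$ until $T$ against $\bar\Theta_{3-i}$, and $\widehat X$ does not depend on $\varepsilon$. By \eqref{delta}, the stated bound holds with $C=8R^{-1}\Xi(0)^2\,\E_t\sup_s\widehat X(s)^2$. Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives the local saddle property. \qed

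\subsection{Proof of Theorem \ref{T3}}

Write $h=\|\Pi\|$. System \eqref{EREPi} says exactly that $P^\Pi(t,s)=P^{\theta^\Pi}(\pi(t),s)$ and that $\theta^\Pi$ is a fixed point of
\[
(\Phi^\Pi\eta)(s)=\frac{P^\eta(\pi(s),s)}{\alpha(s-\pi(s))}.
\]
The denominator is at least $\frac12$. By Lemma \ref{key}, $\Phi^\Pi$ maps $\K$ into itself with Lipschitz constant $\frac12$, so it has a fixed point $\theta^\Pi\in\K$. As before, \eqref{diff} with $t=\pi(s)$ and Gronwall's inequality exclude any other bounded Borel fixed point.

The function $\theta$ is nearly fixed by $\Phi^\Pi$, because
\[
|(\Phi^\Pi\theta)(s)-\theta(s)|=\frac{|\delta(\pi(s),s)|}{\alpha(s-\pi(s))}\le4\,\Xi(0)\,\omega(h)
\]
by \eqref{delta}. Hence $\|\theta^\Pi-\theta\|_L\le\frac12\|\theta^\Pi-\theta\|_L+4\,\Xi(0)\,\omega(h)$, that is,
\[
\|\theta^\Pi-\theta\|_L\le8\,\Xi(0)\,\omega(h).
\]
As $\sup|\theta^\Pi-\theta|\le e^{LT}\|\theta^\Pi-\theta\|_L$, this proves the estimate for both strategies. Finally, Lemma \ref{key} and \eqref{delta} give
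\begin{align*}
|P^\Pi(t,s)-P(t,s)|&\le|P^{\theta^\Pi}(\pi(t),s)-P^\theta(\pi(t),s)|+|P(\pi(t),s)-P(t,s)|\\
&\le(2e^{LT}+1)\,\Xi(0)\,\omega(h).
\end{align*}
This is the remaining estimate. \qed

\end{document}
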